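\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage[centertags]{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathrm{mincut}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}
\begin{document}
\title{Uncomputability in the Single Source Two Terminal Network with Correlated Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One node of a noiseless acyclic network observes an i.i.d.\ finite-alphabet pair $(X,Y)$. One terminal wants $X$ and another wants $Y$, with vanishing block error. If the pair is made of independent common and private parts, three minimum cuts are known to give the best rate. We exhibit one fixed pair for which no algorithm, given the network and a precision, can compute the best rate to that precision. In this pair $X$ is a uniform $18$-bit vector and $Y$ reveals at most one randomly chosen parity of it. We also show that, for every pair and every such network, Gray--Wyner compression followed by network coding attains at least $7/8$ of the cut-set bound, and that $7/8$ is the best possible constant.
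\end{abstract}

\section{Introduction}
Minimum cuts determine what a network can deliver when all terminals want the same data. This was proved for a single source by Ahlswede {\it et al.} \cite{al}, and it remains true for correlated sources \cite{han}. Few exact results allow the demands to differ. One of them is due to Ramamoorthy and Wesel \cite{rw}, Ngai and Yeung \cite{ny}, and Erez and Feder \cite{ef}. If a single source holds independent processes $X_0,X_1,X_2$, and two terminals want $(X_0,X_1)$ and $(X_0,X_2)$, then three cut conditions are necessary and sufficient.

Gray and Wyner \cite{gw} had earlier allowed the two demands to be arbitrarily correlated, on one particular network with a common link and two private links. They found a single-letter characterization. Thus the problem is solved for a special correlation on every network, and for every correlation on a special network. It is natural to ask for a theorem that contains both. Related work includes the study of separation for multicast in \cite{rjce} and the bounds for networks with correlated sources in \cite{tcg}.

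We prove that no such theorem can give a computable answer. For one fixed pair $(X,Y)$, no algorithm can even produce upper bounds that converge to the best rate of a given network. This excludes every characterization that can be evaluated numerically to arbitrary precision, whether single-letter or not. We then find exactly how much can be lost by using the two known theorems one after the other.

Network coding with independent messages and general demands is undecidable \cite{li}, as are the related recognition problems for entropy vectors and their limits \cite{ky,yashfe}. Those theorems concern exact feasibility and do not rule out approximation. Uncomputability has recently been reported for the capacities of Gaussian networks \cite{gauss} and quantum channels \cite{quantum}. Our setting has noiseless links, one source node, two terminals and a fixed distribution.

The reduction starts from the theorem of Bowen, Chapman, Lubotzky and Vidick on finite permutation actions \cite{bclv,bcv}. The main work is to extract permutations from an arbitrary, possibly nonlinear, code of nearly optimal rate. Several devices are borrowed. Requests that vary randomly from letter to letter appear in the caching model of \cite{wlg}. Our way of merging many decoding requirements into one adapts the two-unicast reductions of \cite{katw,fc}. Conditioning on a few coordinates to remove correlations is standard, see \cite{rt}. The Fourier step in Lemma \ref{lem:match} follows Kalai's proof of Arrow's theorem \cite{kalai}. The point--line example at the end, with its inequality, is known from Kolmogorov complexity \cite{cmrsv}.

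\section{Problem Formulation}
A network $G$ is a finite directed acyclic graph with a source $S$, terminals $T_1,T_2$ and positive rational edge capacities. Clearing denominators and splitting edges gives the unit-capacity model of \cite{rw}. Logarithms are binary.

The source observes $n$ independent copies of a finite-alphabet pair $(X,Y)$, which we call \emph{letters}. In a code of rate $r$, an edge of capacity $c$ carries one of at most $2^{cn/r}$ values. This value is a function of the observations if the edge leaves $S$, and of the values entering its tail otherwise. The rate $r$ is achievable if, along a sequence $n\to\infty$, $T_1$ recovers all copies of $X$ and $T_2$ all copies of $Y$ with probability tending to one. Let $C(G)$ be the supremum of the achievable rates. We take $X$ and $Y$ to be nonconstant. Then $C(G)$ is at most the cut-set bound $C_{\rm cut}(G)$, which is the least of
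\[
\frac{\mc(S,T_1)}{H(X)},\ \ \frac{\mc(S,T_2)}{H(Y)},\ \ \frac{\mc(S,(T_1,T_2))}{H(X,Y)} .
\]

By \cite{rw}, a common bit string of rate $H_0$ and private strings of rates $H_1,H_2$ can be delivered exactly when these three minimum cuts are at least $H_0+H_1$, $H_0+H_2$ and $H_0+H_1+H_2$. A \emph{separation scheme} compresses the observations into three such strings and delivers them in this way. Let $C_{\rm sep}(G)$ be the supremum of the rates of separation schemes.

\medskip\noindent\textbf{The parity pair.}
Let $X=(D,A,R_1,\dots,R_{16})$ be uniform on $\mathbb F_2^{18}$. Define $33$ distinct nonzero linear forms by
\[
\begin{aligned}
\lambda_j&=R_j &&(1\le j\le16),\\
\lambda_{17}&=A,\\
\lambda_{17+j}&=R_j+D &&(1\le j\le 16,\ j\ne11),\\
\lambda_{28}&=R_{11}+A .
\end{aligned}
\]
Let $L$ be independent of $X$, with $\Pr(L=j)=2^{-j}$ for $1\le j\le99$ and $\Pr(L=100)=2^{-99}$. If $L=3l$, we say that the letter has \emph{mode} $l$ and put $Y=(L,\lambda_l(X))$. Otherwise $Y=L$. Mode $l$ has probability $8^{-l}$, and $H(Y)=H(L)+\sum_{l=1}^{33}8^{-l}$ is rational.

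\medskip\noindent\textbf{Conventions.}
The proofs concern sequences of random variables indexed by a length $n\to\infty$, sometimes called $m$. We write $a\lesssim b$ for $a\le b+o(n)$, and $a\approx b$ for $|a-b|=o(n)$. We say that $F$ \emph{determines} $F'$ if $H(F'|F)=o(n)$. Counts of exceptional positions are always expected counts. By Fano's inequality, $F$ determines any string over a fixed alphabet that it predicts with $o(n)$ errors.

We often use the following \emph{counting rule}. Suppose that finitely many variables satisfy $H(F_j)\lesssim c_jn$ and together determine a variable $F$ with $H(F)\gtrsim\sum_jc_jn$. Then $F$ determines all of them, $H(F_j)\approx c_jn$, and they are independent up to $o(n)$ bits.

A \emph{$y$-sample} is a set $J$ that contains each index independently with probability $y$, and is independent of the variables being sampled and conditioned on. The restriction of a string $V$ to $J$ is $V_J$. Inside conditional expectations, bits are written as $\pm1$.

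We use four published facts.
\begin{itemize}
\item[(F1)] \emph{Shearer's inequality} \cite{cgfs}. For a $y$-sample, $H(V_J|W,J)\ge yH(V|W)$. Hence, if the entries of $V$ are independent given $W'$, then $I(W;V_J|W',J)\le yI(W;V|W')$.
\item[(F2)] \emph{Marton's inequality} \cite{marton}. A law on strings of length $n$, with relative entropy $d$ from a product law, can be coupled to that product law with expected Hamming distance at most $\sqrt{nd}$.
\item[(F3)] \emph{The Friedgut--Kalai--Naor theorem} \cite{fkn}, in its biased form \cite{jow}. Fix $0<\delta<1$. If a Boolean function of a $\delta$-sample has Fourier weight $o(1)$ above degree one, then it agrees with a function of one coordinate with probability $1-o(1)$. This is uniform in the number of coordinates.
\item[(F4)] \emph{Subgroup tests} \cite{bclv,bcv}. From a Turing machine one can compute words $w_1,\dots,w_s$ in a finitely generated free group and a family $\mathcal D$ of subsets of $\{1,\dots,s\}$ with the following property. In an action on a nonempty finite set, say that a point $x$ \emph{passes} if $\{i:w_ix=x\}\in\mathcal D$. If the machine halts, every point passes in some such action. Otherwise the supremum of the fraction of passing points is less than one. (We have merged the finitely many challenges of their test into one.)
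\end{itemize}

\section{Results}
Our main theorem concerns the parity pair. The network is the only input.

\begin{theorem}\label{thm:main}
{\it Let $(X,Y)$ be the parity pair. There is an algorithm that turns a Turing machine into an acyclic single source two terminal network $G$ such that $C(G)=1$ if the machine halts, and $C(G)<1$ otherwise.

Consequently, no algorithm can take a network $G$ and list rational upper bounds converging to $C(G)$. In particular, no algorithm takes $G$ and a rational $\epsilon>0$ and computes $C(G)$ to within $\epsilon$.}
\end{theorem}

A coarse approximation, on the other hand, is always available.

\begin{theorem}\label{thm:sep}
{\it For every pair of nonconstant finite-alphabet variables and every acyclic single source two terminal network,
\[
\tfrac78\,C_{\rm cut}\le C_{\rm sep}\le C\le C_{\rm cut}.
\]
Over all such pairs and networks with $C_{\rm cut}>0$, each of the ratios $C_{\rm sep}/C$ and $C/C_{\rm cut}$ has infimum $7/8$.}
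\end{theorem}

Five lemmas come before the proofs. The first restates (F4) in terms of matchings. The next three recover matchings from entropy conditions. The last lets the single terminal $T_2$ dictate what is carried by many internal edges.

A \emph{block system} consists of $N$ blocks, a set of links and a set of constraints. A \emph{link} $e=(\alpha_e,\beta_e)$ is a pair of disjoint nonempty sets of blocks of equal size. The links are divided into four \emph{batches}, and no block occurs twice within a batch. A \emph{constraint} is a set $\mathcal C$ of links with a positive rational number $\theta_{\mathcal C}$.

A \emph{realization of order $m$} puts $m$ points in each block and gives each link a perfect matching $\mu_e$ between the points of $\alpha_e$ and those of $\beta_e$. Let $\rk(\mathcal C)$ be the number of edges in a spanning forest of $\bigcup_{e\in\mathcal C}\mu_e$. The system is \emph{solvable} if some realization has $\rk(\mathcal C)\le\theta_{\mathcal C}m$ for all constraints. It is \emph{nearly solvable} if, for every $\epsilon>0$, some realization has $\rk(\mathcal C)\le(\theta_{\mathcal C}+\epsilon)m$ for all constraints. Orders and ranks add under disjoint unions of realizations.

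\begin{lemma}\label{lem:system}
From a Turing machine one can compute a block system that is solvable if the machine halts and is not nearly solvable otherwise.
\end{lemma}
\emph{Proof:}
For a permutation $g$ of a finite set $\Omega$, let $\|g\|$ be $|\Omega|$ minus the number of its cycles. This length is subadditive and invariant under conjugation. It is at least half the size of the support of $g$, with equality for involutions. We count the identity as an involution.

We first write (F4) as a list of conditions $\sum_v\|v\|\le\theta|\Omega|$, where each sum is over some words in unknown permutations. Certain unknowns are \emph{marked} and must have no fixed point. An equation between words is a condition with $\theta=0$.

Let $\mathrm{Part}(g_1,\dots,g_k)$ stand for
\[
g_1\cdots g_k=z,\qquad \textstyle\sum_j\|g_j\|\le|\Omega|/2,
\]
where $z$ is a new marked unknown. Involutions whose supports partition $\Omega$ satisfy this, and $z$ is then an involution. Conversely, suppose that these conditions and the marking hold up to $o(|\Omega|)$. The supports then cover all but $o(|\Omega|)$ points and have total size at most $|\Omega|+o(|\Omega|)$. So they form a partition up to $o(|\Omega|)$ points. Let $\mathrm{Disj}(g,h)$ stand for $\mathrm{Part}(g,h,g')$ with a new unknown $g'$. For even $|\Omega|$, it can be satisfied by any two involutions with disjoint supports.

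As unknowns take the generators in (F4), permutations $g_i,g_i'$ for $i\le s$, and a permutation $\sigma_{c,\chi}$ for each $c\in\mathcal D$ and $\chi\in\{1,2,3\}^s$. Impose $w_i=g_ig_i'$, and impose $\mathrm{Part}$ on the list of all $\sigma_{c,\chi}$. For each $\sigma=\sigma_{c,\chi}$, impose
\[
\begin{aligned}
&\mathrm{Disj}(\sigma,g_i),\ \mathrm{Disj}(\sigma,g_i')&&\text{for } i\in c,\\
&\mathrm{Disj}(\sigma,w_i\sigma w_i^{-1})&&\text{for } i\notin c .
\end{aligned}
\]
If everything holds up to $o(|\Omega|)$, then all but $o(|\Omega|)$ points in the support of $\sigma_{c,\chi}$ have $\{i:w_ix=x\}=c$. Thus almost every point passes, and the machine halts.

Conversely, suppose that every point passes in an action on $\Omega_0$. For each $i$, choose a three-coloring $\chi_i$ with $\chi_i(w_ix)\ne\chi_i(x)$ whenever $w_ix\ne x$. Take $\Omega=\Omega_0\times\{0,1\}$. Let $\sigma_{c,\chi}$ flip the second coordinate at the points with pattern $c$ and colors $\chi$. Write each cycle of $w_i$ as a product of two reflections, to obtain involutions $g_i,g_i'$ that fix every fixed point of $w_i$. All conditions then hold, and all marked unknowns are involutions.

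We now build the block system. List the words in all conditions, with repetitions, and add the one-letter word $z$ for each marked unknown $z$. Each occurrence $o$ of an unknown in a listed word receives two \emph{sites} $o^-,o^+$, of two blocks each. Links join sites as follows.
\begin{itemize}
\item Batch 1 joins each $o^-$ to $o^+$.
\item Batch 2 joins successive occurrences in each word cyclically, so that the word becomes a cycle of sites. An occurrence with exponent $-1$ is traversed from $o^+$ to $o^-$.
\item Batches 3 and 4 alternate along one path through all sites. For each unknown, this path visits all its sites $o^-$ consecutively, and then all its sites $o^+$ in the same order.
\end{itemize}
For each added word $z$, split each of the two links of its cycle into two links between single blocks. Join first block to first and second to second in batch 2, and join them crosswise in batch 1.

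There are three kinds of constraints.
\begin{itemize}
\item[a)] Batches 2--4 together have rank at most $2m(a-1)$, where $a$ is the number of sites.
\item[b)] Two consecutive occurrences of an unknown, with the two path links between them, form a cycle of four sites. Its rank is at most $6m$.
\item[c)] If a condition $\sum_v\|v\|\le\theta|\Omega|$ has $k$ words with $a'$ sites in all, their cycles together have rank at most $2m(a'-k+\theta)$.
\end{itemize}
A cycle of $j$ sites whose matchings compose to $g$ has rank $2m(j-1)+\|g\|$. Hence the permutations found above solve the system. Identify each site with $\Omega$, use the unknowns in batch 1, and use the identity elsewhere. At the sites of an added word $z$, take as blocks two halves exchanged by $z$.

Conversely, take realizations that meet the constraints up to $o(m)$, and identify the sites along the path. By a), each bijection in batch 2 has length $o(m)$. By b), all occurrences of an unknown agree up to length $o(m)$. By c), all conditions hold up to $o(m)$. The two bijections of an added word $z$ differ at every point, so $z$ has $o(m)$ fixed points. Therefore the machine halts.
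\done

\begin{lemma}\label{lem:sample}
Let $V$ be a string of $m$ bits, and put $g(y)=H(V_J|W,J)$ for a $y$-sample $J$. Suppose that $H(V|W)\gtrsim hm$ and $g(q)\lesssim qhm$, where $h$ and $0<q<1$ are fixed. Then $g(y)\lesssim yhm$ for all $y$. Moreover, there is a nonrandom set $J_0$ of size $o(m)$ with
\[
\textstyle\sum_iH(V_i|W,V_{J_0})\lesssim hm .
\]
\end{lemma}
\emph{Proof:}
We have $g'(y)=\sum_iH(V_i|W,V_{J\setminus\{i\}},J)$, which decreases with $y$. So $g(y)-yg(1)$ is concave and vanishes at $0$ and $1$. By hypothesis it is $o(m)$ at $q$, and $g(1)\approx hm$. It is therefore at most $\epsilon m$ everywhere, for some positive $\epsilon=o(1)$.

At $y=\sqrt\epsilon$ we get $g'(y)\le g(y)/y\lesssim g(1)$. Thus the quantity $\sum_iH(V_i|W,V_J)+2|J|-g(1)$ has mean at most $o(m)$ over $J$. It is always at least $|J|$. Let $J_0$ be a set at which it does not exceed its mean.
\done

\begin{lemma}\label{lem:split}
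Let $V\in\{\pm1\}^m$ satisfy $H(V|Z)\approx m$. For fixed $k$, let $W_1,\dots,W_k$ each include $Z$, with $I(W_a;W_b|Z)=o(m)$ for $a\ne b$ and
\[
\textstyle\sum_{a,i}\big(1-H(V_i|W_a)\big)\gtrsim m .
\]
Put $M^a=\E[V|W_a]$. Then, for all but $o(m)$ indices $i$, one of $M^1_i,\dots,M^k_i$ is within $o(1)$ of $V_i$ and the others are $o(1)$.
\end{lemma}
\emph{Proof:}
Fix $a\ne b$. Draw $\tilde V$ from the law of $V$ given $W_a$, conditionally independently of everything else. Then
\[
H(\tilde V|W_b)\ge H(V|Z)-I(W_a;W_b|Z)\approx m .
\]
Pinsker's inequality gives $\E\|\E[\tilde V|W_b]\|_2^2=o(m)$. Hence $\E\langle M^a,M^b\rangle=\E\langle\tilde V,M^b\rangle=o(m)$, and so
\[
\textstyle\E\|V-\sum_aM^a\|_2^2\approx m-\sum_a\E\|M^a\|_2^2 .
\]
A bit with mean $u$ has entropy $1-\phi(u)$, where
\[
\phi(u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)\ln2}\le u^2 ,
\]
with equality only at $0$ and $\pm1$. The hypothesis now gives
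\[
\E\Big\|V-\sum_aM^a\Big\|_2^2+\sum_{a,i}\E\big[(M_i^a)^2-\phi(M_i^a)\big]=o(m).
\]
Apart from $o(m)$ indices, therefore, the numbers $M_i^a$ are close to $\{0,\pm1\}$ and their sum is close to $V_i$. A conditional mean within $o(1)$ of $\pm1$ has the wrong sign with conditional probability $o(1)$. So, with $o(m)$ further exceptions, exactly one of them is not close to zero.
\done

The next lemma is the source of the permutations.

\begin{lemma}\label{lem:match}
Let $U,V\in\{\pm1\}^m$ satisfy $H(U|Z)\approx H(V|Z)\approx m$. Suppose that, for a fixed $0<q<1$ and independent $q$-samples $J,J'$,
\[
I(U_J;V_{J'}|Z,J,J')\gtrsim q^2m .
\]
Then there is a random permutation $\pi$ such that $Z$ determines $\pi$ and the string $(V_iU_{\pi(i)})_{i\le m}$.
\end{lemma}
\emph{Proof:}
Fix an integer $k\ge3$ and put $\delta=1/k$.

\emph{a) Changing the sample size.}
Given $Z$, every restriction of $U$ or of $V$ has full entropy up to $o(m)$. Apply Lemma \ref{lem:sample} to $U$, with $W=(Z,J',V_{J'})$ and $h=1-q$. It shows that the mutual information in the statement is $\gtrsim\delta qm$ when $J$ is a $\delta$-sample. From now on $J$ is a $\delta$-sample.

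Apply Lemma \ref{lem:sample} again, to $V$, with $W=(Z,J,U_J)$ and $h=1-\delta$. Adjoin the resulting $o(m)$ bits $V_{J_0}$ to $Z$. This affects neither the hypotheses nor the conclusion. Now $W=(Z,J,U_J)$ satisfies
\begin{equation}\label{eq:prod}
\textstyle\sum_iH(V_i|W)\approx(1-\delta)m\approx H(V|W).
\end{equation}
Write $\omega=(U,V,Z)$. For each fixed set $J$, let $M(J)=\E[V|Z,U_J]$, a function of $\omega$. If $W$ determines $W'$, then (\ref{eq:prod}) gives $\sum_iI(V_i;W'|W)=o(m)$. By Pinsker's inequality,
\begin{equation}\label{eq:stable}
\E\big\|\E[V|W,W']-M(J)\big\|_2^2=o(m).
\end{equation}

\emph{b) Each $V_i$ waits for one index.}
Assign the indices independently and uniformly to sets $J_1,\dots,J_k$. Lemma \ref{lem:split} applies when this partition is included in the conditioning and $W_a$ also contains $U_{J_a}$. Let $f_{\omega,i}(J)$ be the indicator of $|M_i(J)|>1/2$. Take $i$ uniformly at random. With probability $1-o(1)$ over $(\omega,i)$, the function $f=f_{\omega,i}$ satisfies $\sum_af(J_a)=1$ with probability $1-o(1)$ over the partition.

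For such $f$ we have $\E f=\delta+o(1)$ and $\E f(J_1)f(J_2)=o(1)$. Put $\kappa=\delta/(1-\delta)<1$. Expanding the covariance in the $\delta$-biased Fourier basis gives
\[
\sum_{T\ne\emptyset}(-\kappa)^{|T|}\hat f(T)^2=-\kappa\sum_{T\ne\emptyset}\hat f(T)^2+o(1).
\]
Since $(-\kappa)^d\ge-\kappa^3>-\kappa$ for $d\ge2$, the weight above degree one is $o(1)$. By (F3), $f$ is close to a function of one coordinate $j=j(\omega,i)$. Its mean is close to $\delta$, so that function is $\mathbf 1[j\in J]$. Define $j(\omega,i)$ arbitrarily in the remaining cases. With probability $1-o(1)$ over $(\omega,i,J)$, we then have
\begin{equation}\label{eq:dict}
M_i(J)=V_i\,\mathbf 1[j(\omega,i)\in J]+o(1).
\end{equation}

\emph{c) These indices are spread out.}
Let $\Gamma(\omega)$ be any set of at most $\epsilon m$ indices, where $\epsilon=o(1)$. We claim that only $o(m)$ indices $i$ have $j(\omega,i)\in\Gamma(\omega)$.

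Obtain $J^*$ from $J$ by resampling membership on $\Gamma(\omega)$. Taken alone, $J^*$ is a $\delta$-sample independent of $\omega$. The variables $(Z,J,U_J)$ and $(Z,J^*,U_{J^*})$ determine each other. Two applications of (\ref{eq:stable}) give $\E\|M(J)-M(J^*)\|_2^2=o(m)$. An element of $\Gamma(\omega)$ lies in exactly one of $J,J^*$ with probability $2\delta(1-\delta)$. The claim follows from (\ref{eq:dict}).

\emph{d) Reading off the matching.}
Since $H(U|W)\gtrsim(1-\delta)m$, we have $\E[U_j|W]=o(1)$ for all but $o(m)$ indices $j\notin J$. With probability $1-o(1)$, there are at most $\epsilon m$ exceptions, for a suitable $\epsilon=o(1)$. Apply c) to the $\lfloor\epsilon m\rfloor$ values with the most preimages under $j(\omega,\cdot)$. It shows that only $o(m)$ indices $i$ are mapped to an exception.

Fix $(\omega,i)$ and condition on $j=j(\omega,i)\notin J$. Then $J\cup\{j\}$ has the law of a $\delta$-sample conditioned on an event of probability $\delta$. Thus (\ref{eq:dict}) also holds for $J\cup\{j\}$, outside an event of total probability $o(1)$. So for all but $o(m)$ of the indices $i$ with $j\notin J$, both $V_i$ and $U_j$ are almost unbiased given $W$, while one value of $U_j$ makes the mean of $V_i$ almost $\pm1$. The other value must make it almost $\mp1$.

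It follows that, for some $\eta=o(1)$, all but $o(m)$ indices $i$ satisfy
\[
|\E[V_i|W]|\ge1-\eta\quad\text{or}\quad\max_j|\E[V_iU_j|W]|\ge1-\eta .
\]
In the second case choose a maximizer $\pi_0(i)$, as a function of $W$. Then $W$ predicts the bits $V_i$ of the first case and the products $V_iU_{\pi_0(i)}$ of the second with $o(m)$ errors. Hence $W$ and the bits of $U$ on the image of $\pi_0$ determine $V$. By (\ref{eq:prod}), this image has expected size $\gtrsim(1-\delta)m$.

Keep one preimage of each point of the image, and extend to a permutation $\pi$ that is a function of $W$. Describing $U_J$ and the unpredicted products gives
\[
H\big(\pi,(V_iU_{\pi(i)})_i\,\big|\,Z,J\big)\lesssim2\delta m .
\]
Fix a value of $J$ for which this bound holds. Such a permutation exists for every fixed $k$, so letting $k\to\infty$ slowly enough proves the lemma.
\done

From here to the end of the proof of Theorem \ref{thm:main}, the symbols $X,Y,L,D,A,R_j$ denote strings of $n$ letters of the parity pair. Let $Y^l$ be the string whose entry is $(-1)^{\lambda_l(X_t)}$ at letters $t$ of mode $l$, and $0$ elsewhere. Write $Y^{<l}=(Y^1,\dots,Y^{l-1})$, and define $Y^{>l}$ and $Y^{\le l}$ similarly.

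\begin{lemma}\label{lem:force}
Suppose that $(P,X)$ is independent of $L$ and that $H(P)\lesssim n$. Put $p=8^{-l}$ and $\Lambda=\lambda_l(X)$. Then
\[
I(P;Y|Y^{<l})\lesssim pn-\tfrac47\,p\,H(\Lambda|P).
\]
\end{lemma}
\emph{Proof:}
Put $\Delta=H(\Lambda|P)$, so that $H(P|\Lambda)\lesssim\Delta$. Let $E$ be the set of letters with modes below $l$. It is a $\rho$-sample with $\rho<1/7$. Distinct nonzero binary forms are pairwise independent, so $\Lambda$ is independent of $Y^{<l}$. By (F1),
\[
\begin{aligned}
I(\Lambda;Y^{<l}|P)&\le I(P;Y^{<l}|\Lambda)\\
&\le I(P;X_E|\Lambda,E)\lesssim\rho\Delta .
\end{aligned}
\]
Applying (F1) to $E^c$ gives $H(\Lambda_E|\Lambda_{E^c},P,E)\le\rho\Delta$. Together these yield
\[
H(\Lambda_{E^c}|P,Y^{<l})\gtrsim(1-2\rho)\Delta .
\]
Given $Y^{<l}$, the rest of $L$ is independent of $(P,X)$, and the letters of mode $l$ form a $p/(1-\rho)$-sample of $E^c$. Hence (F1) gives
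\[
I(P;Y^l|Y^{<l},L)\lesssim pn-\frac{p(1-2\rho)}{1-\rho}\,\Delta .
\]
The modes above $l$ have total probability less than $p/7$. Given $L$, the strings $Y^{>l}$ are independent of $(\Lambda,Y^{<l})$. One more use of (F1) gives
\[
\begin{aligned}
I(P;Y^{>l}|Y^{\le l},L)&\le I(P;Y^{>l}|\Lambda,Y^{<l},L)\\
&\lesssim\frac{p/7}{1-\rho}\,\Delta .
\end{aligned}
\]
The left sides of the last two bounds add up to $I(P;Y|Y^{<l})$, and $1-2\rho-1/7\ge4/7$.
\done

\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Take the block system of Lemma \ref{lem:system}, and put $\nu_e=|\alpha_e|/N$. By adding unused blocks, arrange that $\sum_{\mathcal C}\sum_{e\in\mathcal C}\nu_e<1$. Put $q_k=8^{-(29+k)}$ for $0\le k\le4$.

We describe $G$ by its signals. A \emph{signal of rate $c$ computed from} certain other signals is an edge of capacity $c$ whose tail receives those signals. Its head has an edge of capacity $c$ to every node that uses it.
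\begin{enumerate}
\item The source emits $K$ of rate $18$, $\hat L$ of rate equal to the entropy of one letter of $L$, and a signal $O_0$ specified below. Terminal $T_1$ receives only $K$.
\item From $K$ are computed $P_1,\dots,P_{17}$, each of rate $1$, and one signal $B_b$ of rate $1/N$ for each block $b$.
\item For each link, $Z_e$ has rate $\nu_e$ and is computed from the $B_b$ with $b\in\alpha_e\cup\beta_e$. For each constraint, $Q_{\mathcal C}$ has rate $\theta_{\mathcal C}/N$ and is computed from all the $B_b$.
\item For each link $e$, list the constraints $\mathcal C_1,\mathcal C_2,\dots$ that contain it, and put $F_{e,0}=Z_e$. The signal $F_{e,i}$ is computed from $(F_{e,i-1},P_{17})$, and $A_{e,i}$ from $(F_{e,i},Q_{\mathcal C_i})$. Both have rate $\nu_e$. Call the last of the $F_{e,i}$ simply $F_e$. A further signal $A_0$, computed from $P_{17}$, brings the total rate of $A_0$ and all the $A_{e,i}$ to $1$.
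\item For $j\le11$, the signal $P_{17+j}$ has rate $1$ and is computed from $P_j$ and a list $\mathcal L_j$. The lists $\mathcal L_1$ and $\mathcal L_2$ both consist of all the $B_b$. For batch $k$, the list $\mathcal L_{2+k}$ consists of its $Z_e$ and the $B_b$ with $b$ in none of its $\alpha_e$. The list $\mathcal L_{6+k}$ consists of $P_{17}$, the $F_e$ of batch $k$, and the $B_b$ with $b$ in none of its $\beta_e$. The list $\mathcal L_{11}$ consists of $A_0$ and all the $A_{e,i}$.
\item For $1\le l\le28$, the signal $O_l$ has rate $8^{-l}$ and is computed from $(P_l,\hat L)$.
\item For each block, $O'_b$ has rate $q_0/N$ and is computed from $(P_{12},B_b,\hat L)$. For each link in batch $k$, $O'_e$ has rate $q_k^2\nu_e$ and is computed from $(P_{12+k},Z_e,\hat L)$.
\item Terminal $T_2$ receives $\hat L$, $O_0$ and the signals of items 6 and 7. The rate of $O_0$ is chosen so that their total rate equals the entropy of one letter of $Y$.
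\end{enumerate}
All rates are positive rationals, and $G$ is acyclic. The signal $K$ shows that $C(G)\le1$.

\medskip\noindent\emph{If the system is solvable, then $C(G)=1$.}
Identify the $n$ letters with the points of many disjoint copies of a solution. Send $K=X$, $\hat L=L$ and $P_l=\lambda_l(X)$. Let $B_b$ be the bits of $D$ in block $b$. Let $Z_e$ list the sums of $D$ over the pairs of $\mu_e$, and let $Q_{\mathcal C}$ list such sums over a spanning forest for $\mathcal C$. Then $Z_e$ is a function of $Q_{\mathcal C}$ for $e\in\mathcal C$. Cut $A$ into pieces $A_0,A_{e,i}$, and send $F_{e,i}=Z_e+A_{e,i}$. Each of $\mathcal L_1,\dots,\mathcal L_{10}$ yields $D$, and $\mathcal L_{11}$ yields $A$. So all these signals can be computed from their inputs.

Let $O_l$ list the revealed parities of mode $l$, and let $O'_b$ list those of mode $29$ in block $b$. For a link in batch $k$, consider the pairs of $\mu_e$ in which both letters have mode $29+k$. For each such pair, $O'_e$ gives the sum of the two revealed parities, which is computable from $R_{12+k}$ and $Z_e$. These pairs are disjoint within a batch. Let $O_0$ list all revealed parities of modes $30$ to $33$, omitting one from each such pair. Then $T_2$ recovers $Y$. By the law of large numbers and typical-set coding of $L$, each signal needs at most its rate times $n+o(n)$ bits, with probability tending to one.

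\medskip\noindent\emph{If $C(G)=1$, then the system is nearly solvable.}
Take codes with $n\to\infty$, rate tending to one and vanishing error. A signal of rate $c$ takes at most $2^{cn+o(n)}$ values. By Fano's inequality, $K$ determines $X$ and the inputs of $T_2$ determine $Y$.

\emph{Step 1: Making the modes independent.}
By the counting rule, $X$ determines $K$, so $I(L;K,X)=o(n)$. Apply (F2) for each value of $(K,X)$. This gives an i.i.d.\ string $L^*$, independent of $(K,X)$, that differs from $L$ in $o(n)$ places. The string $Y^*$ formed from $(L^*,X)$ and the string $Y$ determine each other. Keep all signals as they are, and rename $L^*,Y^*$ as $L,Y$.

Now $L$ is independent of $X$ and the signals of items 2--5, taken together. The inputs of $T_2$ still determine $Y$. By the counting rule they are determined by $Y$, have full entropy, and are independent up to $o(n)$ bits.

\emph{Step 2: For $l\le28$, $P_l$ and $\lambda_l(X)$ determine each other.}
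Put $W_l=(\hat L,O_1,\dots,O_l)$. We prove the claim by induction, together with the claim that $W_l$ determines $Y^{\le l}$. Since $O_l$ is a function of $(P_l,\hat L)$,
\[
I(P_l;O_l|W_{l-1})=H(O_l|W_{l-1})\approx8^{-l}n .
\]
Also $W_{l-1}$ determines $Y^{<l}$, and $Y$ determines $W_l$. Therefore
\[
I(P_l;Y|Y^{<l})\gtrsim8^{-l}n+I(P_l;Y|W_l).
\]
Comparison with Lemma \ref{lem:force} shows that $P_l$ determines $\Lambda=\lambda_l(X)$ and that $I(P_l;Y|W_l)=o(n)$. By the counting rule $\Lambda$ determines $P_l$. Thus $I(\Lambda;Y|W_l)=o(n)$.

Put $\Xi_t=(W_l,\Lambda_1,\dots,\Lambda_{t-1})$. The chain rule and the identity $H(\Lambda|Y)=\sum_tH(\Lambda_t|Y_t)$ give
\[
\begin{aligned}
\textstyle\sum_tI(\Lambda_t;Y_t|\Xi_t)&\le I(\Lambda;Y|W_l)=o(n),\\
\textstyle\sum_tI(\Lambda_t;\Xi_t|Y_t)&\le H(W_l|Y)=o(n).
\end{aligned}
\]
By Pinsker's inequality, both $\E[\Lambda_t|\Xi_t]$ and $\E[\Lambda_t|Y_t]$ are close to $\E[\Lambda_t|\Xi_t,Y_t]$ for all but $o(n)$ letters. But $\E[\Lambda_t|Y_t]=Y^l_t\in\{0,\pm1\}$. So $(W_l,\Lambda)$ determines $Y^l$. Since $I(\Lambda;Y^l|W_l)=o(n)$, the variable $W_l$ alone determines $Y^l$. This completes the induction.

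\emph{Step 3: The lists.}
Let $B$ be the tuple of all $B_b$. By Step 2, $(B,R_1)$ determines $(D,R_1)$. By the counting rule, $(D,R_1)$ determines $B$. So does $(D,R_2)$. Hence $H(B|D)\lesssim I(R_1;R_2|D)=0$. It follows that $D$ determines all $B_b,Z_e,Q_{\mathcal C}$, and that $(D,A)$ determines every list.

Each $R_j$ is independent of $(D,A)$. Step 2 therefore shows that each of $\mathcal L_1,\dots,\mathcal L_{10}$ determines $D$, and that $\mathcal L_{11}$ determines $A$. Apply the counting rule to these lists, noting that $\mathcal L_{6+k}$ has rate $2$ and determines $(D,A)$. It still does so if each $F_e$ is replaced by $Z_e$. We obtain the following, up to $o(n)$ bits.
\begin{itemize}
\item The $B_b$ are independent.
\item $Z_e$ is independent of $(B_b)_{b\in\alpha_e}$, and also of $(B_b)_{b\in\beta_e}$.
\item $H(F_e|A)\approx\nu_en$.
\item $A$ determines $A_{e,i}$, and $H(A_{e,i})\approx\nu_en$.
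\end{itemize}
Given $A$, the signal $Z_e$ determines $F_{e,i}$, which determines $F_e$. By the third item, $(F_{e,i},A)$ therefore determines $Z_e$. Write $Q=Q_{\mathcal C_i}$. By the fourth item and the independence of $A$ and $D$,
\[
H(F_{e,i}|A_{e,i},Q)=H(F_{e,i}|Q)-H(A_{e,i}|Q)=o(n).
\]
So $(A,Q)$ determines $Z_e$. Since $D$ determines $(Q,Z_e)$, we may drop $A$:
\begin{equation}\label{eq:Q}
Q_{\mathcal C}\text{ determines }Z_e\text{ for every }e\in\mathcal C .
\end{equation}

\emph{Step 4: The last five modes.}
Let $O'$ be a signal of item 7, of rate $c$, computed from $(P_{12+k},\Phi,\hat L)$. Here $\Phi$ is some $B_b$ or $Z_e$. Put $R=R_{12+k}$, and let $J$ be the $q_k$-sample of letters of mode $29+k$. As in Step 2,
\[
cn\approx H(O'|W_{28})\lesssim I(R,\Phi;Y|Y^{\le28}).
\]
Let $Y''$ consist of the other four strings $Y^l$ with $l>28$. Given $L$, the three variables $D$, $Y''$ and $(R,Y^{\le28})$ are mutually independent. Since $D$ determines $\Phi$, and $Y^{29+k}$ reveals $(R+D)_J$,
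\[
\begin{aligned}
H(Y|Y^{\le28},L)&=q_kn+H(Y''|L),\\
H(Y|Y^{\le28},L,R,\Phi)&\approx H(D_J|\Phi,J)+H(Y''|L).
\end{aligned}
\]
The difference of the left sides is the mutual information above. Hence
\begin{equation}\label{eq:test}
H(D_J|\Phi,J)\lesssim(q_k-c)n .
\end{equation}

\emph{Step 5: The blocks are sets of letters.}
For $\Phi=B_b$, (\ref{eq:test}) supplies the hypothesis of Lemma \ref{lem:sample} with $h=1-1/N$. Let $Z$ be the restriction of $D$ to the union of the $N$ resulting sets $J_0$. Lemma \ref{lem:split} then applies to $D$ and the variables $(Z,B_b)$. Put
\[
\tau_b=\{t:|\E[D_t|Z,B_b]|>1/2\}.
\]
All but $o(n)$ letters lie in exactly one $\tau_b$, and $B_b$ determines $\tau_b$ and $D_{\tau_b}$. The other block signals also determine $\tau_b$, by taking a complement. They are nearly independent of $B_b$, so $\tau=(\tau_b)_b$ has entropy $o(n)$.

Condition on any value of $\tau$. With entropies computed under this conditioning,
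\[
|\tau_b|\le n/N+o(n)+H(D_{\tau_b}|B_b)+\big(n-H(D)\big),
\]
because $B_b$ takes at most $2^{n/N+o(n)}$ values. The last two terms are nonnegative and have mean $o(n)$. So by moving or discarding $o(n)$ letters, we may make the sets $\tau_b$ disjoint and of size $m=\lfloor n/N\rfloor$. We still have $H(\tau)=o(n)$, and $B_b$ determines $(\tau,D_{\tau_b})$. The converse determination follows from the counting rule.

\emph{Step 6: The links are matchings.}
Fix a link $e$ in batch $k$, and put $m_e=|\alpha_e|m$. Let $U$ and $V$ list, in increasing order of position, the bits of $D$ in the sets $\tau_b$ with $b\in\alpha_e$ and with $b\in\beta_e$. Now put $Z=(Z_e,\tau)$. Steps 3 and 5 give $H(U|Z)\approx H(V|Z)\approx m_e$.

The triple $(\tau,U,V)$ determines $Z_e$. So the remaining bits of $D$ have full entropy given $(U,V,Z)$, up to $o(n)$. The sample $J$ induces independent $q_k$-samples $J_1,J_2$ of the indices of $U,V$. Removing the remaining bits from (\ref{eq:test}) leaves
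\[
H(U_{J_1},V_{J_2}|Z,J_1,J_2)\lesssim(2q_k-q_k^2)m_e .
\]
Each restriction alone has conditional entropy $\approx q_km_e$. Lemma \ref{lem:match} therefore gives a random perfect matching $\mu_e$ between the two sets of letters. The signal $Z_e$ determines $\mu_e$ and the sums of $D$ over its pairs.

We now have a random realization of order $m$. For a constraint $\mathcal C$, let $\Theta$ consist of the matchings $\mu_e$, $e\in\mathcal C$, and their sums. By (\ref{eq:Q}), $Q_{\mathcal C}$ determines $\Theta$. Given $\Theta$, the string $D$ has at most $2^{n-\rk(\mathcal C)}$ possible values. Thus
\[
\E\,\rk(\mathcal C)\le I(D;\Theta)\lesssim H(Q_{\mathcal C})\lesssim\theta_{\mathcal C}m .
\]
Take a disjoint union of outcomes of the random realization, in proportions close to their probabilities. This turns all the expected bounds into simultaneous ones, so the system is nearly solvable.

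By Lemma \ref{lem:system}, $C(G)=1$ if the machine halts and $C(G)<1$ otherwise. A list of upper bounds converging to $C(G)$ would fall below one exactly for the machines that do not halt. These machines are not recursively enumerable, so no algorithm produces such lists.
\done

\noindent\textbf{Proof of Theorem \ref{thm:sep}:}
Put $a=H(X|Y)$, $b=H(Y|X)$ and $i=I(X;Y)$. Lossless compression gives three choices of $(H_0,H_1,H_2)$:
\[
(0,H(X),H(Y)),\quad(H(X),0,b),\quad(H(Y),a,0).
\]
Compare their cut requirements with $H(X)$, $H(Y)$ and $H(X,Y)$. The first choice exceeds only the joint requirement, by $i$. The second exceeds only that of $T_2$, by $a$. The third exceeds only that of $T_1$, by $b$. If one of $a,b,i$ is zero, then $C_{\rm sep}=C_{\rm cut}$.

Otherwise use the three choices on fractions $\epsilon H(X,Y)/i$, $\epsilon H(Y)/a$ and $\epsilon H(X)/b$ of the letters. Each cut requirement is then multiplied by $1+\epsilon$. The fractions sum to one when
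\[
\frac1\epsilon=1+\Big(\frac ai+\frac ia\Big)+\Big(\frac bi+\frac ib\Big)+\Big(\frac ab+\frac ba\Big)\ge7 .
\]
Hence $C_{\rm sep}\ge\frac78C_{\rm cut}$. The other two inequalities are immediate.

One example shows that both ratios can approach $7/8$. Let $X$ be a uniform point of $\mathbb F_q^2$, and let $Y$ be a uniform nonvertical line through it. Then $H(X)=H(Y)=2\log q$ and $H(X,Y)=3\log q$. Let $G_1$ have an edge $S\to u$ of capacity $3$ and edges $u\to T_1$, $u\to T_2$ of capacity $2$. Let $G_2$ have unit edges from $S$ to $u,T_1,T_2$ and from $u$ to $T_1,T_2$. Both networks have minimum cuts $2,2,3$. They therefore have the same $C_{\rm sep}$, and both have $C_{\rm cut}=1/\log q$. The network $G_1$ attains this bound by sending the whole pair to $u$.

Consider any distribution on incident point--line pairs, and define $a,b,i$ for it. Let $Y'$ be a conditionally independent copy of $Y$ given $X$, and put $p=\Pr(Y'=Y)$. Two distinct lines share at most one point, so
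\[
a+i+2b=H(X,Y,Y')\le2(b+i)+p\log q .
\]
A point lies on $q$ nonvertical lines, so $b\le1+(1-p)\log q$. Adding these bounds gives $a+b-i\le1+\log q$. Apply this conditionally on an arbitrary auxiliary variable $W$:
\[
3I(X,Y;W)+2H(X|W)+2H(Y|W)\ge8\log q-1 .
\]
The network $G_2$ is the Gray--Wyner network. By \cite{gw}, a rate $r$ is achievable on it only if some $W$ makes each of $I(X,Y;W)$, $H(X|W)$ and $H(Y|W)$ at most $1/r$. Thus
\[
C_{\rm sep}(G_1)=C_{\rm sep}(G_2)\le C(G_2)\le\frac7{8\log q-1}.
\]
As $q\to\infty$, both $C_{\rm sep}(G_1)/C(G_1)$ and $C(G_2)/C_{\rm cut}(G_2)$ tend to $7/8$.
\done

\section{Conclusion}
The solution of the single source two terminal problem by three minimum cuts depends essentially on the independence of the common and private parts. For one fixed correlated pair, no algorithm computes the best rate of a given acyclic network to arbitrary precision. For every pair, the three cuts still give the rate to within the sharp factor $8/7$, and separation attains that guarantee.

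The gap in Theorem \ref{thm:main} depends on the network. We have not shown that approximation within some fixed factor is impossible, or that one fixed network suffices. It also remains open which pairs have a computable best rate, and in particular whether two correlated bits do.

\end{document}
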